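# Heavy-Traffic Optimal Scheduling without Preemption or Migration in Cloud Computing Platforms with Known Job Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a fixed cluster with arbitrary packing constraints, finitely many job types, Poisson arrivals, and job sizes that are known on arrival. We give an online algorithm that converts any policy that preempts and migrates jobs for free into a policy that never interrupts a job. At load $1-\epsilon$, the optimal mean backlogs with and without preemption have ratio tending to one as $\epsilon\to0$, for all size distributions of finite variance. The same holds for mean response time if the sizes have densities and finite fourth moments, or are bounded above and away from zero. Neither result assumes resource pooling. With a single bottleneck, densities and third moments suffice, and an explicit non-preemptive policy asymptotically matches single-server SRPT. For light-tailed sizes with densities, the optimal backlogs differ by only $O(\log(1/\epsilon))$. For such sizes at a fixed load, the conversion adds at most $\delta$ to the server running cost and $O(\log(1/\delta))$ to the backlog. An example shows that this last logarithm is necessary.

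## 1 INTRODUCTION

A server in a cloud platform hosts several virtual machines (VMs) at once, subject to its resource limits. To use the whole capacity of a cluster, or to save power, the scheduler must repeatedly change the mix of VMs on a server or switch the server off. The jobs on a server rarely finish together. Each change therefore either interrupts some jobs, which must be stored and later reloaded, or leaves resources idle while the last jobs finish.

Haritha and Singh [1] studied the resulting conflict among delay, server running cost and job migration. Their algorithm for known job sizes has weights $U$ and $V$. It guarantees a running cost within $O((1+U)/V)$ of the optimum, a migration rate $O(1/U)$, and a backlog $O(U+V)$. The backlog bound thus diverges as the guaranteed migration rate goes to zero.

We ask how much is really lost when migration is forbidden. We show that, with known job sizes and under moment and regularity conditions, the loss is asymptotically negligible. The reason is that a short queue of random jobs has very many subset sums, so the scheduler can make all the VMs on a server finish at almost the same moment.

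### 1.1 Related Work

Maguluri et al. [2] introduced non-preemptive max-weight scheduling in frames. Up to one job size is lost per VM position in each frame, so guaranteeing a capacity loss $\delta$ takes frames of length of order $1/\delta$. Maguluri and Srikant [3] and Psychas and Ghaderi [4] gave throughput optimal non-preemptive algorithms for unknown sizes. Chen et al. [5] bounded the response time of a class of non-preemptive policies for exponential sizes. Wang and Grosof [6] found the exact non-preemptive, size-blind tradeoff between latency and throughput in a two-class model with one saturated class.

The heavy-traffic optimality results that we know of for packing constraints use preemption. Stolyar [7] showed that max-weight minimizes the workload of a generalized switch with a single bottleneck. Grosof et al. [8] obtained optimal mean response time for multiserver jobs whose requirements divide the number of servers. Xie et al. [9] recently matched a resource-pooled response time bound in the generalized switch. To our knowledge, no non-preemptive policy was known to match the preemptive optimum under general packing constraints.

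We use several existing ideas. Attiya et al. [10] used frames and speedup to emulate a switch schedule without splitting packets. Lueker [11] proved that random subset sums are exponentially dense, and Appendix A adapts his argument. Our lower bound builds on the first-moment bound for number partitioning [12]. Scully et al. [13] counted jobs by integrating work over size thresholds. Review periods of logarithmic length go back to Harrison [14], and Neely [15] obtained logarithmic cost-delay tradeoffs for piecewise linear costs in wireless downlinks.

### 1.2 Our Contribution

All results concern a fixed cluster with Poisson arrivals. Our policies know the arrival rates and the size distributions.

1. We convert any preemptive, migratory policy into a non-preemptive one, with simultaneous guarantees on running cost, backlog and, for sizes with densities, number of jobs (Theorem 3.2).
2. We show that preemption does not improve the leading heavy-traffic term of the optimal backlog when sizes have finite variance. The same holds for mean response time under the conditions in the abstract (Theorem 4.1). This is our main result.
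3. For a single bottleneck, and sizes with densities and third moments, we give an explicit heavy-traffic optimal non-preemptive policy (Theorem 4.2).
4. For almost every load, and light-tailed sizes that have densities or are integer valued, we attain running cost gap $\delta$ with backlog $O(\log(1/\delta))$ and no migration (Theorem 5.1). In an example, the backlog needed is $O(1)$ with preemption, $\Theta(\log(1/\delta))$ without it, and $\Omega(1/\delta)$ if sizes are also unknown (Theorem 5.2).

*Organization of the paper.* Section 2 describes the model and Section 3 the algorithm. Section 4 treats heavy traffic, Section 5 treats running cost, and Section 6 concludes. Proofs are in the appendices.

## 2 SYSTEM MODEL

There are $L$ servers and $M$ VM types. A configuration $w\in\mathbb Z_+^M$ lists a number of VMs of each type. Server $l$ can host the configurations in a finite set $\mathcal W^l$, which is closed under removing VMs. Every type fits on some server. Let $N$ be the largest number of jobs that the cluster can run at once.

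*Job arrival model.* We use a continuous-time version of the slotted model in [1], and allow unbounded sizes. Jobs of the different types arrive as independent Poisson processes with rates $\lambda_m\ge\lambda_0>0$. The size of a job is the time for which it must run. Sizes are independent, and those of type $m$ are distributed as $S_m>0$. Throughout, $\mathbb E S_m^2<\infty$. Unless stated otherwise, a size is revealed on arrival.

We call the sizes *regular* if each $S_m$ either is integer valued or has a law with a nonzero absolutely continuous part. We call them *light tailed* if $\mathbb E e^{aS_m}<\infty$ for some $a>0$ and all $m$.

### 2.1 Policies and Queue Lengths

The system starts empty. A *policy* chooses at each time the jobs run by each server, without knowledge of future arrivals. A job runs at unit rate on at most one server at a time. A general policy may stop a job and resume it anywhere, at no cost. A *non-preemptive* policy runs each job on one server without interruption, so it incurs neither the migration costs nor the migration delays of [1].

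Let $Q_m(t)$ be the number of type-$m$ jobs present, and let the backlog $J_m(t)$ be their total remaining size. Put $Q=\sum_mQ_m$ and $J=\sum_mJ_m$. For a nonnegative process $Z$, write
$$\langle Z\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E Z(t)\,dt .$$
By Little's law, $\langle Q\rangle/\sum_m\lambda_m$ is the mean response time.

### 2.2 System Capacity

The load vector $\rho$ has entries $\rho_m=\lambda_m\mathbb E S_m$. The capacity region is $\mathcal C=\sum_l\operatorname{conv}(\mathcal W^l)$ [2]. We assume $\rho\in(1-\epsilon)\mathcal C$ for some $\epsilon\in(0,1)$.

### 2.3 Costs

Server $l$ in configuration $w$ incurs cost at rate $C^l(w)$, where $C^l$ is nondecreasing and $C^l(0)=0$. This includes the affine and binary power models of [1]. Let $C(t)$ be the total cost rate.

The letter $K$ denotes constants that depend only on the cluster, the cost functions, the size distributions and $\lambda_0$. They do not depend on $\epsilon$ or on any policy. Subscripts indicate further dependence.

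## 3 SCHEDULING WITHOUT MIGRATION

### 3.1 Service Plans

Let $\delta\in(0,1/2]$. A *$\delta$-plan* is a family of rates $a^l_w(t)\ge0$, for $w\in\mathcal W^l\setminus\{0\}$, chosen without knowledge of future arrivals, such that $\sum_wa^l_w(t)\le1-\delta$ for all $l$ and $t$. Its offered service and its cost rate are
$$D_m(s,t)=\int_s^t\sum_{l,w}w_ma^l_w(u)\,du,\qquad \hat C(t)=\sum_{l,w}C^l(w)a^l_w(t).$$
Let $A_{m,x}(s,t)$ be the total size of the type-$m$ jobs of size at most $x$ that arrive in $[s,t]$. We allow $x=\infty$. The *planned backlog* of such jobs is
$$\hat V_{m,x}(t)=\sup_{0\le s\le t}\big[A_{m,x}(s,t)-D_m(s,t)\big].$$

### 3.2 Frames and Kits

The algorithm has a frame length $H\ge1$, a tolerance $\eta>0$, a cutoff $\bar s$, and bounds $x_m$, with $0<x_m\le\bar s\le H$. Frame $n$ is the interval $[nH,(n+1)H)$. A job is *long* if its size exceeds $\bar s$, and *short* otherwise.

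Let $G_m$ be the closed additive group generated by the support of $S_m$. It is either $\mathbb R$ or a lattice $g_m\mathbb Z$. A *type-$m$ kit* is a set of type-$m$ jobs of size at most $x_m$, together with an offset $\sigma\in[0,H-\bar s]$, that has the following property:

> For every $z\in[\sigma,\sigma+\bar s]\cap(H+G_m)$, some subset of the kit has total size in $[z-\eta,z]$.

The parameters also include a fixed rule that tries to extract $N$ disjoint kits of each type from the arrivals of one frame. Frame $n\ge1$ is *ready* if the rule succeeds on the arrivals of frame $n-1$. Let $\xi_n$ be the sum of $\lceil s/H\rceil$ over the sizes $s$ of the long jobs that arrive in frame $n-1$, and put
$$X_n=\xi_n+\mathbf 1\{\text{frame }n\text{ is not ready}\}.$$
The $X_n$ are i.i.d. We call the parameters *$\delta$-admissible* if
$$\eta\le\delta H/2\qquad\text{and}\qquad\mathbb E X_1^2\le\delta/4. \tag{1}$$

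**Lemma 3.1.** *For every $\delta\in(0,1/2]$ there are $\delta$-admissible parameters. They can be chosen so that*

*(a) $\delta H\to0$ as $\delta\to0$, with no further assumption;*

*(b) $H\le K_p\,\delta^{-1/(p-1)}$, if the sizes are regular and have finite $p$th moments, $p\ge2$;*

*(c) $H\le K\log(1/\delta)$, if the sizes are regular and light tailed.*

*If the sizes have densities and $\gamma\in(0,1/5]$, then in (b) and (c) we may also require $\mathbb P(S_m\le x_m)=\gamma$ for all $m$. The constants then depend on $\gamma$.*

*Proof.* See Appendix A. ∎

### 3.3 Frame Filling Algorithm

The algorithm keeps a credit $B^l_w$, initially zero, for each server and nonzero configuration. A *lane* is one VM position during one frame. The jobs placed in a lane run back to back from the start of the frame. At time $nH$, the *type-$m$ pool* consists of the unplaced short type-$m$ jobs that arrived before time $(n-1)H$.

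**Algorithm 1 (Frame filling).** Idle during frame 0. At each time $nH$, $n\ge1$:

1. Add $\int_{(n-1)H}^{nH}a^l_w(t)\,dt$ to each credit $B^l_w$.
2. If a long job is present, devote the frame to the oldest one. It runs alone in the cluster, on a fixed server that can host it.
3. Otherwise, if the frame is not ready, idle.
4. Otherwise the frame is *ordinary*. Each server $l$ that has a configuration $w$ with $B^l_w\ge H-\eta$ picks one such $w$, subtracts $H-\eta$ from $B^l_w$, and opens $w_m$ lanes of each type $m$.
5. Fill the opened lanes one at a time. Give each lane its own kit of its type, with offset $\sigma$, and let $z$ be its unfilled length, initially $H$.
   - While $z>\sigma+\bar s$ and the pool is nonempty, move the smallest job of the pool into the lane.
   - If now $z\le\sigma+\bar s$, add a subset of the kit with total size in $[z-\eta,z]$.

The last step is possible because $z\in H+G_m$, and $z\ge\sigma$ since pool jobs are short. Unused kit jobs join the pool at the next frame. Lanes end within their frame, and a long job receives consecutive frames. Hence the algorithm is non-preemptive.

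**Theorem 3.1.** *Run Algorithm 1 with $\delta$-admissible parameters on any $\delta$-plan. Then, for all $m$ and $t$:*

*(a) $\langle C\rangle\le\langle\hat C\rangle+K\delta$.*

*(b) $\mathbb E J_m(t)\le\mathbb E\hat V_{m,\infty}(t)+KH$.*

*(c) If $\mathbb P(S_m\le x_m)=\gamma\in(0,1/5]$, then*
$$\mathbb E Q_m(t)\le(1+2\gamma)\,\mathbb E\hat Q_m(t)+K_\gamma H,\qquad\text{where }\ \hat Q_m(t)=\int_{x_m}^\infty\frac{\hat V_{m,x}(t)}{x^2}\,dx .$$

*Proof.* See Appendix B. ∎

A policy need not leave the slack that a plan requires. We create the slack by mixing the policy with a little static service.

**Theorem 3.2.** *Let $\rho\in(1-\epsilon)\mathcal C$, let $\pi$ be any policy, and let $\theta\in(0,1]$. Take $\delta$-admissible parameters with $\delta=\theta\epsilon/2$. There is a non-preemptive policy such that, for all $m$ and $t$:*

*(a) $\langle C\rangle\le\langle C^\pi\rangle+K\theta$.*

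*(b) $\mathbb E J_m(t)\le(1-\theta)\,\mathbb E J^\pi_m(t)+K(\theta/\epsilon+H)$.*

*(c) If $\mathbb P(S_m\le x_m)=\gamma\in(0,1/5]$, then*
$$\mathbb E Q_m(t)\le(1+2\gamma)(1-\theta)\,\mathbb E Q^\pi_m(t)+K_\gamma(\theta/\epsilon+H).$$

*Proof.* See Appendix C. ∎

**Remark 3.1.** Both policies use the same servers at the same speed, and $\pi$ may use the job sizes. Taking $\theta=1$ gives a non-preemptive policy with backlog $O(1/\epsilon)$.

## 4 HEAVY-TRAFFIC OPTIMALITY

Fix a boundary point $\rho^*$ of $\mathcal C$ with positive entries. Scale the arrival rates so that $\rho=(1-\epsilon)\rho^*$, with $\epsilon\le1/2$. Let $J^*(\epsilon)$ and $Q^*(\epsilon)$ be the infima of $\langle J\rangle$ and $\langle Q\rangle$ over all policies. Let $J^{\rm np}(\epsilon)$ and $Q^{\rm np}(\epsilon)$ be the infima over non-preemptive policies.

We first record the usual resource-pooling bound. Choose $y\ge0$ with $y\cdot\rho^*=1$ and $y\cdot\nu\le1$ for all $\nu\in\mathcal C$. The *pooled size* of a type-$m$ job is $y_m$ times its size. Define
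$$r(x)=\sum_m\lambda_m\mathbb E[y_mS_m;\,y_mS_m\le x],\qquad q(x)=\sum_m\lambda_m\mathbb E[(y_mS_m)^2;\,y_mS_m\le x],$$
$$\Phi(\epsilon)=\int_0^\infty\frac{q(x)}{2(1-r(x))}\,\frac{dx}{x^2}.$$

**Lemma 4.1.** *We have $J^*(\epsilon)\ge1/(K\epsilon)$ and $Q^*(\epsilon)\ge\Phi(\epsilon)$. If the sizes have finite third moments, then $\sqrt\epsilon\,\Phi(\epsilon)\to\infty$ as $\epsilon\to0$.*

**Theorem 4.1.** *For every cluster and every such $\rho^*$, the following hold as $\epsilon\to0$.*

*(a) For all size distributions of finite variance, $J^{\rm np}(\epsilon)/J^*(\epsilon)\to1$.*

*(b) If the sizes are regular and light tailed, then $J^{\rm np}(\epsilon)\le J^*(\epsilon)+K\log(1/\epsilon)$.*

*(c) Suppose that all sizes have densities and finite fourth moments, or that all sizes are bounded above and away from zero. Then $Q^{\rm np}(\epsilon)/Q^*(\epsilon)\to1$.*

*Proofs.* See Appendix D. ∎

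Theorem 4.1 converts a nearly optimal preemptive policy and does not construct one. It therefore applies even at corners of $\mathcal C$, where no general formula for the optimum is available. With a single bottleneck, we can construct the plan directly.

**Theorem 4.2.** *Suppose that $\rho^*$ lies on exactly one facet of $\mathcal C$, and that the sizes have densities and finite third moments. For any $\gamma,\theta\in(0,1/5]$, Algorithm 1 with the plan of Appendix E satisfies, for small $\epsilon$,*
$$\langle Q\rangle\le\frac{1+2\gamma}{1-2\theta}\,\Phi(\epsilon)+\frac{K_{\gamma,\theta,\rho^*}}{\sqrt\epsilon}.$$
*Consequently $Q^{\rm np}(\epsilon)\sim Q^*(\epsilon)\sim\Phi(\epsilon)$ as $\epsilon\to0$.*

*Proof.* See Appendix E. ∎

**Remark 4.1.** Apply Theorem 4.2 to one server that runs one job at a time and receives the nonzero pooled sizes. There the shortest remaining processing time (SRPT) policy is optimal. Hence $\Phi$ is asymptotic to the mean queue length of pooled SRPT. Preemptive policies that match a pooled bound appear in [8], [9]. The new point is that no job is interrupted.

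## 5 SERVER RUNNING COST

For $\nu\in\mathcal C$, let
$$C_{\rm opt}(\nu)=\min\Big\{\sum_{l,w}C^l(w)a^l_w:\ a\ge0,\ \sum_wa^l_w\le1\ \forall l,\ \sum_{l,w}a^l_w\,w=\nu\Big\}.$$
As in [1], averaging over time shows that a policy with finite mean backlog has cost at least $C_{\rm opt}(\rho)$. The function $C_{\rm opt}$ is convex and piecewise linear. So it is affine near every interior point of $\mathcal C$ outside finitely many hyperplanes.

**Theorem 5.1.** *Let $\rho$ be an interior point of $\mathcal C$ near which $C_{\rm opt}$ is affine. Let the sizes be regular and light tailed. For all small $\delta$, some non-preemptive policy has*
$$\langle C\rangle\le C_{\rm opt}(\rho)+\delta,\qquad\langle J\rangle\le K_\rho\log(1/\delta).$$

*Proof.* See Appendix F. ∎

The next result shows that the logarithm cannot be improved in general, either here or in the dependence of Theorem 3.2 on $\theta$.

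**Theorem 5.2.** *Consider one job type and one server that hosts up to two jobs and costs 1 per unit time when nonempty. Let $\lambda=1/100$, and let $S-1$ be exponential with mean 1. Thus $C_{\rm opt}(\rho)=\rho/2=1/100$. As $\delta\to0$, the infimum of $\langle Q\rangle$ subject to $\langle C\rangle\le\rho/2+\delta$ is*

*(a) $O(1)$ over all policies;*

*(b) $\Theta(\log(1/\delta))$ over non-preemptive policies;*

*(c) $\Omega(1/\delta)$ over non-preemptive policies that learn a job's size only when it completes.*

*The same statements hold for $\langle J\rangle$.*

*Proof.* See Appendix G. ∎

## 6 CONCLUSION

Under the stated conditions, knowing job sizes lets a fixed cluster attain the heavy-traffic optimum of free migration without interrupting any job. Three questions remain open. We do not know whether finite variance and densities suffice for the response time results. We have not shown that the logarithm in Theorem 4.1(b) is necessary. Finally, our constants depend on the cluster, and we have not studied clusters that grow with the load.

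## APPENDIX A: PROOF OF LEMMA 3.1

Parameters that are admissible for $\delta$ are admissible for every larger $\delta$. So we may assume that $\delta$ is small. We take $\bar s=cH$ for a small constant $c\le1/2$.

**Long jobs.** Let $\tau(x)=\max_m\mathbb E[S_m^2;S_m>x]$, which tends to zero. The variable $\xi_1$ is compound Poisson with positive integer jumps. Also, $\lceil s/H\rceil\le(1+1/c)s/H$ for $s>cH$. Hence
$$\mathbb E\xi_1\le\operatorname{Var}\xi_1\le K_c\,\tau(cH)/H.$$
For large $H$ this is at most 1, and so
$$\mathbb E X_1^2\le2\,\mathbb P(\text{not ready})+K_c\,\tau(cH)/H. \tag{2}$$

**Switches.** A *switch* is a pair of disjoint sets of jobs, called its first and second side. Its *step* is the total size of the second side minus that of the first. Given disjoint switches, let $\sigma$ be the total size of their first sides. By choosing one side of each, we can obtain $\sigma$ plus any subset sum of the steps.

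We use the following consequence of the Chernoff bounds for Poisson and binomial variables.

> $(*)$ Suppose that a fixed number of consecutive type-$m$ arrivals form a switch of a given kind with positive probability. Then there are $c_1,c_2>0$ with the following property. For large $H$, except with probability $e^{-c_2H}$, one frame supplies $\lceil c_1H\rceil$ initial type-$m$ arrivals followed by at least $c_1H$ disjoint switches of that kind.

**Part (a).** Fix $\eta\in(0,1)$. Constants in this part may depend on $\eta$.

Suppose $G_m=\mathbb R$. Then some integer combination of support points of $S_m$ equals a number $g\in(0,\eta/2)$. Every neighbourhood of a support point has positive probability. So, with positive probability, a fixed number of arrivals have sizes below a constant $x_m$ and form a switch with step in $(g/2,\eta)$. Take $\lceil2\bar s/g\rceil$ such switches and flip them one at a time. The total rises from $\sigma$ to at least $\sigma+\bar s$ in steps below $\eta$. Hence they form a kit, provided $\sigma\le H-\bar s$.

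Suppose $G_m=g_m\mathbb Z$. The support points are then atoms, and the same argument gives switches with step exactly $g_m$. With $\lceil\bar s/g_m\rceil$ of them we obtain every lattice point of $[\sigma,\sigma+\bar s]$, and $\sigma$ is itself a lattice point. They form a kit provided $\sigma\le H-\bar s$ and
$$H\in[0,\eta]+g_m\mathbb Z. \tag{3}$$

For $c$ small and $H$ large, $N$ kits need at most $c_1H$ switches, and each has $\sigma\le H/2\le H-\bar s$. Also $x_m\le\bar s$. By $(*)$, a frame fails to be ready with probability at most $Me^{-c_2H}$.

Consider the times $t\ge0$ that lie within $\eta/2$ of $g_m\mathbb Z$ for every lattice type. They are the return times of a translation flow on a compact torus to a neighbourhood of its starting point, so they have bounded gaps. Taking $H=t+\eta/2$, we can satisfy (3) for all lattice types with
$$2\eta/\delta\le H\le2\eta/\delta+K_\eta .$$
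The right side of (2) is then $o(1/H)=o(\delta)$. So (1) holds for all small $\delta$, and $\delta H\to2\eta$. Letting $\eta$ tend to zero slowly with $\delta$ proves (a).

**Random subset sums.** The following is a version of Lueker's theorem [11].

*Claim.* Let $Z_1,\dots,Z_n$ be i.i.d., with a law that dominates $\kappa$ times Lebesgue measure on $[-b,b]$. Let $0<\eta\le b$. Except with probability
$$(2b/\eta)^{3/2}(1-\kappa b/8)^n,$$
for every $z\in[0,b]$ some subset sum of the $Z_k$ lies in $[z-\eta,z]$.

To prove this, put $U_0=[0,\eta/2]$ and
$$U_{k+1}=U_k\cup\big((U_k+Z_{k+1})\cap[0,b]\big).$$
Each point of $U_k$ is a subset sum plus a number in $[0,\eta/2]$. Let $v_k=|U_k|/b$, $u_k=1-v_k$ and $\varphi_k=u_k/\sqrt{v_k}$.

Condition on $U_k$, and let $d=v_{k+1}-v_k$. Then $0\le d\le\min(u_k,v_k)$. A point $z\in[0,b]\setminus U_k$ becomes covered when $Z_{k+1}\in z-U_k$. This set lies in $[-b,b]$, so it has probability at least $\kappa bv_k$. Thus $\mathbb E[d\mid U_k]\ge\kappa b\,u_kv_k$.

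If $u_k=0$, then $\varphi_{k+1}=0$. Otherwise, since $(1+x)^{-1/2}\le1-x/4$ on $[0,1]$,
$$\varphi_{k+1}\le\varphi_k\Big(1-\frac d{u_k}\Big)\Big(1-\frac d{4v_k}\Big)\le\varphi_k\Big(1-\frac d{2u_k}-\frac d{8v_k}\Big).$$
It follows that $\mathbb E[\varphi_{k+1}\mid U_k]\le(1-\kappa b/8)\varphi_k$, and hence
$$\mathbb E u_n\le\mathbb E\varphi_n\le(2b/\eta)^{1/2}(1-\kappa b/8)^n.$$
By Markov's inequality, $u_n<\eta/(2b)$ except with the claimed probability. In that case $U_n$ meets $[z-\eta/2,z]$ for every $z\in[\eta/2,b]$, which gives the required subset sum. For $z<\eta/2$ the empty sum works. This proves the claim.

**Parts (b) and (c).** Take $\eta=\delta/2$. For integer valued types, use the lattice construction above, with $H$ a common multiple of their $g_m$.

For any other type, choose $x_m$ so that the absolutely continuous part of $S_m$ has mass on $(0,x_m]$. If $S_m$ has a density, its $\gamma$-quantile qualifies. Let $f$ be the density of that part, restricted to $(0,x_m]$ and truncated at height 1.

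Two consecutive arrivals of size at most $x_m$ form a switch with one job on each side. Let $Z$ be its step. If either size exceeds $x_m$, ignore the pair and set $Z=0$. The law of $Z$ dominates the measure with density $z\mapsto\int f(s)f(s+z)\,ds$. This function is continuous and positive at zero. So the claim applies with some fixed $\kappa,b>0$.

Build a kit from two groups of pairs:

- $n=\lceil K\log(1/\delta)\rceil$ *fine* pairs, with $K$ so large that the claim fails with probability at most $\delta^2$;
- $\lceil2\bar s/b\rceil$ *coarse* pairs, each with step in $[b/2,b]$.

For $z\in[\sigma,\sigma+\bar s]$, flipping coarse switches brings the total into $[z-b,z]$. The fine switches then bring it into $[z-\eta,z]$.

A pair qualifies as coarse with probability at least $\kappa b/2$. Take $c$ small and $H$ at least a large multiple of $n$. Then $\sigma\le H/2$, and $(*)$ supplies the fine pairs of $N$ kits from the initial arrivals and the coarse pairs from the rest. By (2),
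$$\mathbb E X_1^2\le K\big(\delta^2+e^{-c_2H}+\tau(cH)/H\big).$$
With finite $p$th moments, $\tau(x)\le K_px^{2-p}$. With light tails, $\tau$ decays exponentially. The stated values of $H$ therefore give (1). ∎

## APPENDIX B: PROOF OF THEOREM 3.1

We use two classical facts here and below.

- **Kingman's bound** [16]. If a random walk from zero has i.i.d. increments of mean $-\mu<0$ and variance $v$, its supremum has mean at most $v/(2\mu)$.
- **Pollaczek–Khinchine formula.** Let $A(s,t)$ be the increments of a compound Poisson process with nonnegative jumps, mean rate $r$ and variance rate $q$. For $\mu>r$, the mean of $\sup_{0\le s\le t}[A(s,t)-\mu(t-s)]$ increases to $q/(2(\mu-r))$ as $t\to\infty$.

**Step 1: the credits stay small.** Let $B^l(n)$ be the total credit of server $l$ after the decisions at time $nH$. Set it to zero for $n\le0$. Let $R_n$ be the number of frames after frame $n$ that are needed by the long jobs present at time $nH$. Fix $l$ and put
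$$Y_n=\big(B^l(n)/H-|\mathcal W^l|\big)^++R_n .$$
Step 1 of the algorithm adds at most $(1-\delta)H$ to the credit of server $l$. There are four cases.

- If frame $n$ serves a long job, then $R_n=R_{n-1}+\xi_n-1$. So $Y_n\le Y_{n-1}+\xi_n-\delta$.
- If it idles because it is not ready, then $Y_n\le Y_{n-1}+1-\delta$.
- If it is ordinary and server $l$ picks a configuration, the server pays $H-\eta\ge(1-\delta/2)H$. So $Y_n\le(Y_{n-1}-\delta/2)^+$.
- If it is ordinary and server $l$ picks none, each of its credits is below $H$. So $Y_n=0$.

On every sample path, therefore,
$$Y_n\le(Y_{n-1}+X_n-\delta/2)^+ .$$
The $X_n$ are i.i.d. nonnegative integers with $\mathbb E X_n\le\mathbb E X_n^2\le\delta/4$. Unrolling the recursion and applying Kingman's bound gives $\mathbb E Y_n\le1/2$. Hence
$$\mathbb E B^l(n)\le(|\mathcal W^l|+1)H,\qquad\mathbb E R_n\le1/2. \tag{4}$$
No independence between the plan and the kits was used.

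**Step 2: cost.** An ordinary frame in configuration $w$ costs server $l$ at most $HC^l(w)$, by monotonicity. It uses at least $(1-\delta/2)H$ of credit earned earlier. So the ordinary frames up to time $T$ cost at most $(1-\delta/2)^{-1}\int_0^T\hat C(t)\,dt$. The expected fraction of frames that serve long jobs is at most $\mathbb E\xi_1\le\delta/4$. Cost rates are bounded, so (a) follows.

**Step 3: a sample-path inequality.** Fix a type $m$, a threshold $x\in[x_m,\bar s]$, and a time $t$ in frame $n$. Call a type-$m$ job *relevant* if its original size is at most $x$. Let $V_{m,x}(t)$ be the remaining size of the relevant jobs under the algorithm. Put
$$\Delta(t)=3NH+N\sum_lB^l(n-1).$$
By (4), $\mathbb E\Delta(t)\le KH$. We show that there is $s\in[0,t]$ such that all relevant jobs present at $t$ arrived in $[s,t]$, and
$$V_{m,x}(t)\le A_{m,x}(s,t)-D_m(s,t)+\Delta(t). \tag{5}$$

For $n\le1$ take $s=0$, since $D_m(0,t)\le2NH$.

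For $n\ge2$, let $i$ be the largest index in $\{1,\dots,n-1\}$ such that the pool has no relevant job after the decisions at time $iH$. The index 1 qualifies. Put $s=(i-1)H$. Every relevant job that arrived before $s$ was placed by frame $i$, so it has finished by time $t$.

Now let $i<j\le n-1$. After the lanes of frame $j$ are filled, the pool still holds a relevant job. So every type-$m$ lane of that frame was completed by its kit and carries at least $H-\eta$ work. All this work is relevant, because the pool is used smallest first and kit jobs have size at most $x_m\le x$. It arrived in $[s,t]$ and is finished by time $t$.

Multiply the number of type-$m$ lanes in these frames by $H-\eta$. The result equals the credit spent in these frames, with configuration $w$ weighted by $w_m$. This is at least
$$D_m\big(iH,(n-1)H\big)-N\sum_lB^l(n-1).$$
The rest of $[s,t]$ has length at most $3H$, and the plan offers service at rate at most $N$. This proves (5).

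**Step 4: backlog.** By (5) with $x=\bar s$, the short jobs have backlog at most $\hat V_{m,\infty}(t)+\Delta(t)$. The long jobs present at time $nH$ number at most $R_n+1$ and have backlog at most $(R_n+1)H$. The arrivals of frame $n$ have expected number and expected total size at most $KH$. This proves (b). It also shows that the expected number of long jobs is at most $KH$.

**Step 5: number of jobs.** First consider type-$m$ jobs with size in $(x_m,\bar s]$. At most $N$ are running. Each of the others is unstarted, so it contributes exactly 1 to
$$\int_{x_m}^\infty V_{m,\min(x,\bar s)}(t)\,\frac{dx}{x^2}.$$
By (5), these jobs therefore number at most $N+\hat Q_m(t)+\Delta(t)/x_m$.

For the smaller jobs, let $n_1(s)$ and $n_2(s)$ count the type-$m$ arrivals in $[s,t]$ with size at most $x_m$ and above $x_m$, respectively. Take $s$ from Step 3 with $x=x_m$. At most $n_1(s)$ of the smaller jobs are present. The left side of (5) is nonnegative, so $D_m(s,t)\le x_mn_1(s)+\Delta(t)$. Hence
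$$\hat Q_m(t)\ge\int_{x_m}^\infty\frac{A_{m,x}(s,t)-D_m(s,t)}{x^2}\,dx\ge n_2(s)-n_1(s)-\frac{\Delta(t)}{x_m}.$$
Let
$$\Gamma=\sup_{0\le u\le t}\big[(1+2\gamma)n_1(u)-2\gamma n_2(u)\big].$$
Read backwards from $t$, the bracket is a random walk with bounded increments of mean $-\gamma(1-4\gamma)<0$. So $\mathbb E\Gamma\le K_\gamma$. Finally,
$$n_1(s)\le\Gamma+2\gamma\big(n_2(s)-n_1(s)\big)\le\Gamma+2\gamma\big(\hat Q_m(t)+\Delta(t)/x_m\big).$$
Adding the three size ranges proves (c). ∎

## APPENDIX C: PROOF OF THEOREM 3.2

Let $\mu=\rho/(1-\epsilon/2)$. Since $1-\epsilon\le(1-\epsilon/2)^2$, we have $\mu\in(1-\epsilon/2)\mathcal C$. Choose constants $b^l_w\ge0$ with
$$\sum_wb^l_w\le1-\epsilon/2\quad\text{for all }l,\qquad\sum_{l,w}b^l_w\,w=\mu .$$
Simulate $\pi$ on the actual arrivals, and set
$$a^l_w(t)=(1-\theta)\,\mathbf 1\{\pi\text{ runs }w\text{ on server }l\text{ at time }t\}+\theta b^l_w .$$
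This is a $\delta$-plan with $\delta=\theta\epsilon/2$, and $\hat C(t)\le C^\pi(t)+K\theta$.

Let $V^\pi_{m,x}(t)$ be the remaining size under $\pi$ of the type-$m$ jobs of original size at most $x$. For every $s$, it is at least $A_{m,x}(s,t)$ minus the type-$m$ service given by $\pi$ in $[s,t]$. Therefore
$$\hat V_{m,x}(t)\le(1-\theta)V^\pi_{m,x}(t)+\theta W_m(t),$$
where $W_m(t)=\sup_s[A_{m,\infty}(s,t)-\mu_m(t-s)]$. As $\mu_m-\rho_m\ge\epsilon\rho_m/2$, the Pollaczek–Khinchine formula gives $\mathbb E W_m(t)\le K/\epsilon$.

A job of size $s$ and remaining size $s'$ contributes $s'/s\le1$ to $\int_0^\infty V^\pi_{m,x}(t)x^{-2}dx$. Hence
$$\hat Q_m(t)\le(1-\theta)Q^\pi_m(t)+\theta W_m(t)/x_m .$$
Theorem 3.1 now gives all three parts. ∎

## APPENDIX D: PROOFS OF LEMMA 4.1 AND THEOREM 4.1

**Lemma 4.1.** Under any policy, let $U_x(t)$ be the remaining pooled size of the jobs whose original pooled size is at most $x$. It decreases at rate at most 1. By the Pollaczek–Khinchine formula, $\mathbb E U_x(t)$ is at least a quantity that increases with $t$ to $q(x)/(2(1-r(x)))$.

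Taking $x=\infty$ gives the bound on $J^*$. Since $Q(t)\ge\int_0^\infty U_x(t)x^{-2}dx$, monotone convergence gives $Q^*\ge\Phi$.

With finite third moments, $1-r(x)\le\epsilon+o(x^{-2})$ as $x\to\infty$, uniformly in $\epsilon$. Fix $a>0$. For small $\epsilon$ and all $x\ge a/\sqrt\epsilon$, we have $1-r(x)\le2\epsilon$ and $q(x)\ge1/K$. Thus $\Phi(\epsilon)\ge1/(Ka\sqrt\epsilon)$, with $K$ independent of $a$. Let $a\to0$. ∎

**Theorem 4.1.** The non-preemptive optima are at least the unrestricted ones. The bounds below with $\theta=1$ show that the optima in question are finite.

(a) Take the infimum over $\pi$ in Theorem 3.2(b). This gives
$$J^{\rm np}\le(1-\theta)J^*+K(\theta/\epsilon+H).$$
For fixed $\theta$, Lemma 3.1(a) gives $\epsilon H\to0$. So $\limsup_{\epsilon\to0}\epsilon(J^{\rm np}-J^*)\le K\theta$. Let $\theta\to0$ and use Lemma 4.1.

(b) Take $\theta=\epsilon$ in the same inequality and use Lemma 3.1(c).

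(c) Suppose first that the sizes have densities and fourth moments. Take $\theta=\sqrt\epsilon$, so that $\delta=\epsilon^{3/2}/2$. Lemma 3.1(b) with $p=4$ gives $H\le K_\gamma/\sqrt\epsilon$. By Theorem 3.2(c),
$$Q^{\rm np}\le(1+2\gamma)Q^*+K_\gamma/\sqrt\epsilon .$$
The last term is $o(Q^*)$ by Lemma 4.1. Let $\gamma\to0$.

Now suppose that the sizes are bounded above and away from zero. Split each type into finitely many subtypes of positive probability, each with sizes in an interval $[a,(1+\gamma)a]$. This is again an instance of our model. For such a subtype $m$, any policy $\pi$ has $J^\pi_m\le(1+\gamma)aQ^\pi_m$. Any non-preemptive policy has $Q_m\le J_m/a+N$.

Applying Theorem 3.2(b) to each subtype, as in part (a), gives $Q^{\rm np}\le(1+\gamma)Q^*+o(1/\epsilon)$. Since sizes are bounded, $Q^*\ge J^*/K\ge1/(K\epsilon)$. Let $\gamma\to0$. ∎

## APPENDIX E: PROOF OF THEOREM 4.2

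Constants here may depend on $\rho^*$. Put $\delta=\theta\epsilon$ and $I=\{m:y_m>0\}$.

**The plan.** Near $\rho^*$, the set $\mathcal C$ coincides with the half-space $y\cdot\nu\le1$. Define
$$\nu^0_m=(1-\alpha)\rho^*_m\quad(m\in I),\qquad\nu^0_m=(1+\alpha)\rho^*_m\quad(m\notin I).$$
For a small fixed $\alpha>0$, the vector $\nu^0$ and all the vectors $\nu^m=\nu^0+(\alpha/y_m)e_m$, $m\in I$, lie in $\mathcal C$.

Since the sizes have densities, we can choose $x^\circ$ so that, at $\epsilon=0$,
$$1-r(x^\circ)=\frac\alpha2\min_{m\in I}y_m\rho^*_m .$$
Call a job *small* if its pooled size is at most $x^\circ$. For $m\in I$, let $b_m=(1-\delta)y_m\nu^0_m$. These rates sum to $(1-\delta)(1-\alpha)$.

Divide time into periods $[jT,(j+1)T)$. A period is *balanced* if, for every $m\in I$, its small type-$m$ arrivals have pooled size at least $b_mT$ in total. Their mean rate is at least $(1-\epsilon)(1-\alpha/2)y_m\rho^*_m$, which exceeds $b_m$ by a constant for small $\epsilon$. By the Chernoff bound, we can take $T=K\log(1/\delta)$ so that a period is unbalanced with probability at most $\delta/2$.

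Run the following virtual fluid system for the types in $I$, measuring work in pooled units.

- At the end of a balanced period, reserve $b_mT$ of its small type-$m$ work. Serve that work at rate $b_m$ during the next period.
- At the end of every period, put all its unreserved work into a common queue.
- Serve the common queue at rate $(1-\delta)\alpha$, smallest original pooled size first.

The plan offers $(1-\delta)\nu^m$ while the common queue serves type $m$, and $(1-\delta)\nu^0$ while that queue is empty. Each of these vectors is realized by a fixed mixture of configurations. This is a $\delta$-plan.

**The virtual backlog.** Fix $x\ge x^\circ$ and a time $t$ in period $n$. Call work *relevant* if its job has original pooled size at most $x$. Let $\hat U_x(t)$ be the relevant work in the virtual system, and $\hat A_x(s,t)$ the relevant work arriving in $[s,t]$. Let $\beta_j$ indicate that period $j$ is unbalanced.

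Let $i\le n$ be the last period containing a time, no later than $t$, at which the common queue has no relevant work. Period 0 qualifies. At that time, the relevant work consists of at most $T$ reserved work and the arrivals since $iT$. From time $(i+1)T$ until $t$, relevant work is served at rate $1-\delta$, except in periods that follow unbalanced ones. Therefore
$$\begin{aligned}\hat U_x(t)&\le2T+\hat A_x(iT,t)-(1-\delta)(t-iT)+T\sum_{j=i}^{n-1}\beta_j\\&\le2T+\sup_s\big[\hat A_x(s,t)-(1-2\delta)(t-s)\big]+T\max_{0\le k\le n}\sum_{j=k}^{n-1}(\beta_j-\delta).\end{aligned}$$
By Kingman's bound, the last maximum has mean at most $1/2$. Also $2\delta\le2\theta(1-r(x))$, because $1-r(x)\ge\epsilon$. The Pollaczek–Khinchine formula now gives
$$\mathbb E\hat U_x(t)\le3T+\frac{q(x)}{2(1-2\theta)(1-r(x))}\qquad(x\ge x^\circ).$$
For $x<x^\circ$ we have $\mathbb E\hat U_x(t)\le\mathbb E\hat U_{x^\circ}(t)\le3T+K$.

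**Conclusion.** The plan offers each type at least its virtual service. Hence $\sum_{m\in I}y_m\hat V_{m,x/y_m}(t)\le\hat U_x(t)$. Take $x_m$ to be the $\gamma$-quantile of $S_m$, and let $x_0=\min_{m\in I}y_mx_m$. A change of variables gives
$$\sum_{m\in I}\mathbb E\hat Q_m(t)\le\int_{x_0}^\infty\mathbb E\hat U_x(t)\,\frac{dx}{x^2}\le\frac{\Phi(\epsilon)}{1-2\theta}+K_\gamma T .$$
A type $m\notin I$ is offered a constant rate that exceeds its load by a constant, so $\mathbb E\hat Q_m(t)\le K_\gamma$.

Apply Theorem 3.1(c), with $H\le K_\gamma\delta^{-1/2}$ from Lemma 3.1(b). This proves the stated bound. Its last term is $o(\Phi)$ by Lemma 4.1. Since $\Phi\le Q^*\le Q^{\rm np}$, letting $\gamma,\theta\to0$ finishes the proof. ∎

## APPENDIX F: PROOF OF THEOREM 5.1

Constants here may depend on $\rho$. It suffices to obtain a cost gap $K\delta$.

Choose a ball $\mathcal B$ centred at $\rho$ such that the concentric closed ball of twice the radius lies in the interior of $\mathcal C$, and $C_{\rm opt}$ equals an affine function $\ell$ on that larger ball. Divide time into periods of length $T$. Let $\nu(j)$ be the vector of work arriving in period $j$, divided by $T$. These vectors are i.i.d. with mean $\rho$. By the Chernoff and Cauchy–Schwarz inequalities, we can take $T=K\log(1/\delta)$ so that
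$$\mathbb E\big[1+|\nu(j)|^2;\ \nu(j)\notin\mathcal B\big]\le\delta/2. \tag{6}$$

Offer nothing in period 0. In period $j+1$, offer the vector
$$\nu=\nu(j)\mathbf 1\{\nu(j)\in\mathcal B\}+\delta(1,\dots,1).$$
Realize it as $1-\delta$ times an optimal mixture for $\nu/(1-\delta)$. For small $\delta$ this is a $\delta$-plan. Since $C_{\rm opt}$ is Lipschitz and vanishes at zero, (6) bounds its expected cost rate by
$$\mathbb E\big[\ell(\nu(j));\,\nu(j)\in\mathcal B\big]+K\delta\le C_{\rm opt}(\rho)+K\delta .$$

For $t$ in period $n$, with the convention $\nu(-1)=0$,
$$\hat V_{m,\infty}(t)\le T\big(\nu_m(n-1)+\nu_m(n)\big)+T\max_{i\ge0}\sum_{j=i}^{n-2}\big(\nu_m(j)\mathbf 1\{\nu(j)\notin\mathcal B\}-\delta\big).$$
By (6) and Kingman's bound, this has mean at most $KT$. Apply Theorem 3.1 and Lemma 3.1(c). ∎

## APPENDIX G: PROOF OF THEOREM 5.2

**Upper bounds.** Run the two oldest jobs whenever at least two are present, and otherwise switch off. The cost is half the work done, so $\langle C\rangle\le\rho/2$.

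This policy ignores sizes. Given its observed history, each job has mean remaining size at most 2. Hence $\mathbb E[J;Q\le1]\le2$, and
$$\frac d{dt}\mathbb E J^2=2\rho\,\mathbb E J+\lambda\mathbb E S^2-4\,\mathbb E[J;Q\ge2]\le\lambda\mathbb E S^2+8-(4-2\rho)\,\mathbb E J .$$
Integrating gives $\langle J\rangle<\infty$. At most two of the jobs present have been started, and all sizes are at least 1, so $Q\le J+2$. This proves (a).

Apply Theorem 3.2 to this policy, with $\theta$ a small multiple of $\delta$ and $H$ from Lemma 3.1(c). This gives the upper bound in (b).

**Setup for the lower bounds.** Consider a non-preemptive policy with $\langle C\rangle\le\rho/2+\delta$. It also satisfies $J\ge Q-2$, so it suffices to bound $\langle Q\rangle$, which we may assume finite. Let $T\to\infty$ along a sequence on which $\mathbb E Q(T)$ is bounded.

For every $a$, we have $\mathbb E J(T)\le a\,\mathbb E Q(T)+\lambda T\,\mathbb E[S;S>a]$. Hence $\mathbb E J(T)=o(T)$. Let $O_1$ be the time in $[0,T]$ during which exactly one job runs. It equals twice the on-time minus the work done. So
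$$\mathbb E O_1\le2\delta T+o(T). \tag{7}$$

Number the jobs in order of arrival. A *batch* is the set of jobs started in one maximal on-interval within $[0,T]$. Only the last batch can be incomplete. In expectation, the batches contain $\lambda T-o(T)$ jobs.

For a set $\mathcal S$ of $j$ job indices with largest element $i$, define its *spread*
$$\operatorname{sp}(\mathcal S)=\sum_{k\in\mathcal S}(i-k+1)\ge j^2/2 .$$
Let $g_k$ count the arrivals in $[0,T]$ that find job $k$ present. For a batch $\mathcal S$, let $n_{\mathcal S}$ count the arrivals that find its on-interval in progress.

If $k\in\mathcal S$, each of the jobs $k+1,\dots,i$ arrives either while $k$ is present, or between the departure of $k$ and the start of $i$. In the second case it is counted by $n_{\mathcal S}$. Therefore
$$\operatorname{sp}(\mathcal S)\le\sum_{k\in\mathcal S}(g_k+1)+j\,n_{\mathcal S}. \tag{8}$$
Poisson arrivals see time averages. So, for small $\delta$ and large $T$,
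$$\mathbb E\sum_kg_k=\lambda\int_0^T\mathbb E Q(t)\,dt,\qquad\mathbb E\sum_{\mathcal S}n_{\mathcal S}=\lambda\int_0^T\mathbb E C(t)\,dt\le\frac{\lambda T}{50}.$$

Call a batch *crowded* if $n_{\mathcal S}>j/4$. Crowded batches contain at most $\lambda T/10$ jobs in expectation.

For a parameter $h$, call a batch *compact* if its spread is at most $h^2$. A compact batch has at most $2h$ jobs. If a batch is neither crowded nor compact, then (8) gives
$$\sum_{k\in\mathcal S}(g_k+1)\ge\tfrac12\operatorname{sp}(\mathcal S)\ge\tfrac12\max(h^2,j^2/2)\ge jh/4 .$$

Suppose that compact batches contain at most $\lambda T/10+o(T)$ jobs in expectation. Then, for large $T$, at least $\lambda T/2$ jobs in expectation lie in batches that are neither crowded nor compact. Summing the last inequality over these batches yields
$$\langle Q\rangle\ge h/8-1. \tag{9}$$
It remains to choose $h$ so that this supposition holds.

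**Known sizes.** Take $h=\frac1{12}\log(1/\delta)$. Consider the sets with a given largest index and spread at most $h^2$, with a sign attached to each element. Weighting a set by $e^{h-\operatorname{sp}/h}\ge1$ shows that their number is at most
$$e^{h}\prod_{a\ge1}\big(1+2e^{-a/h}\big)\le e^{3h}=\delta^{-1/4}.$$
The signed sum of the sizes in a fixed nonempty set has density at most 1. So it lies in $[-\sqrt\delta,\sqrt\delta]$ with probability at most $2\sqrt\delta$. Call such a signed set *lucky*. Sizes are independent of arrival times. Hence the expected number of lucky sets of spread at most $h^2$, among the jobs arriving by time $T$, is at most $2\lambda\delta^{1/4}T$.

At most two jobs run at once. So a complete batch splits into two sequences of non-overlapping jobs. The time for which exactly one job runs is at least the difference between the totals of the two sequences. Thus every complete compact batch either gives a lucky set or contributes at least $\sqrt\delta$ to $O_1$.

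By (7), the expected number of jobs in compact batches is at most
$$2h\big(2\lambda\delta^{1/4}+2\sqrt\delta\big)T+o(T).$$
For small $\delta$ this is at most $\lambda T/10+o(T)$. Now (9) proves the lower bound in (b).

**Unknown sizes.** Given the observed history, each running job completes at rate at most 1. Almost surely, no two jobs complete together. So every complete batch ends with a completion that occurs while exactly one job runs. The expected number of complete batches is therefore at most $\mathbb E O_1$.

By (7), compact batches contain at most $4h\delta T+o(T)$ jobs in expectation. Taking $h=\lambda/(40\delta)$ in (9) proves (c). ∎
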